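# Contracting Markov Chains Match Independent Samples in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Many samples used in learning and simulation come from a Markov chain that contracts in Wasserstein distance. Known bounds on the empirical measure of such a chain lose logarithmic factors against independent sampling, and they depend on the ambient dimension. We remove both defects by comparing the chain directly with the $k$-variance of its invariant law, the expected cost of matching two independent samples of size $k$. On every Polish metric space and for every $p\ge1$, a stationary trajectory of length $n$ with contraction time $\tau$ approximates its invariant law in $W_p$ as well as $\lceil n/\tau\rceil$ independent draws, up to a factor depending only on $p$. For $p=1$ the factor is at most $90$. The bound is attained, up to a constant, for every invariant law. For $p=1$ we prove the same comparison under a spectral gap.

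## 1 Introduction

Stochastic gradient descent, Langevin algorithms and autoregressive models all produce dependent samples. Their stability is often expressed by contraction: two copies of the chain can be coupled so that they approach each other geometrically [11, 22]. For one fixed Lipschitz observable, the resulting sampling error is well understood [16].

The error over all Lipschitz observables at once, which is the $W_1$ distance between the empirical measure and the invariant law, is harder to control. A contracting chain need not mix in total variation or have a spectral gap. On bounded subsets of $\mathbb R^d$, Kloeckner [18] recovered the worst-case rate of independent sampling up to powers of $\log n$, and Riekert [26] treated unbounded domains. These results leave a basic question, which to our knowledge has remained open. *Is a contracting chain always as accurate as an independent sample from its own invariant law, up to a constant?*

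One obstacle is that the independent rate has no simple formula. It depends on intrinsic dimension, clusters and tails, and it can change with the sample size. We take from Chuang et al. [8] the idea of leaving this rate unevaluated. In their generalization bounds, a sample is matched to a ghost sample, and the expected matching cost, the $k$-variance of [27], serves as the measure of complexity.

Their ghost sample requires independent data. We construct one for dependent data. After moving each observation by an online transport rule, we hide the trajectory inside a sample that is exactly independent. Contraction then pays for the moves.

Our contributions are as follows.

- We answer the question affirmatively, for every Polish metric space, every invariant law and every $p\ge1$ (Theorem 4).
- We prove a $k$-variance inequality for arbitrary adapted sequences (Theorem 5), and a counterpart of the main result for chains with a spectral gap (Theorem 8).
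- We show that the bounds are tight for every invariant law, and that they fail for general classes of test functions (Section 6).

## 2 Related Work

**Empirical measures of independent samples.** Rates in Wasserstein distance are known under assumptions on dimension, moments or covering numbers [1, 14, 28, 31]. These estimates are not tight for every distribution. Dyadic partitions, for example, lose a factor $\sqrt{\log n}$ for the uniform law on the square. Extending such estimates to Markov chains therefore cannot answer our question.

**Dependent samples.** The closest results are those of Kloeckner [18] and Riekert [26]. For bounded subsets of $\mathbb R^d$ with $d\ge3$, they give $n^{-1/d}$ times a power of $\log n$ that grows with $d$. Boissard and Le Gouic [5] and Fournier and Guillin [14] obtain covering-number and Euclidean bounds under decay of correlations. In learning theory the standard tool is blocking [21, 32], which under geometric mixing leaves an effective sample size of order $n/(\tau\log n)$.

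**Sources of our tools.** Lemma 6 is a fractional $L^p$ version of the analysis of greedy assignment with extra capacity, due to Caragiannis et al. [7] and Arndt et al. [4] in the model of [17]. Lemma 7 is a discrete form of the time change of point processes [20]. Related embeddings of dependent samples into independent ones include soft local times [25] and the smoothed-adversary coupling of [15]. Lemma 3(a) is a metric form of an argument of Peyre [24]. Inequalities like Lemma 9 underlie the recent constant-competitive algorithms for stochastic online matching [2, 3, 12, 13], and we claim no novelty for it. The new step is to use online transport to make the embedding possible, and then to absorb its cost by contraction.

## 3 Optimal Transport, $k$-Variance and Contraction

Let $(\mathcal X,d)$ be a Polish metric space and fix $p\ge1$. For finite measures $\alpha,\beta$ of equal mass, set
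$$W_p^p(\alpha,\beta)=\inf_\pi\int d(x,y)^p\,d\pi(x,y),$$
where $\pi$ ranges over their couplings. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Throughout, $\mu$ is a probability measure with a finite $p$-th moment.

Couplings can be scaled, added and averaged. Hence $W_p^p$ is homogeneous and jointly convex, and adding a common measure to both arguments cannot increase it. We refer to these facts as *convexity*.

**Definition 1 ($k$-variance [8, 27]).** Let $\mu_S$ be the empirical measure of a sample $S$. The unnormalized $k$-variance is
$$\mathrm{Var}_{k,p}(\mu)=\mathbb E_{S,\tilde S\sim\mu^k}\,W_p^p(\mu_S,\mu_{\tilde S}).$$
We abbreviate $\mathrm{Var}_k=\mathrm{Var}_{k,1}$. The one-sample error is $u_k=\big(\mathbb E_{S\sim\mu^k}W_p^p(\mu_S,\mu)\big)^{1/p}$.

**Definition 2 (Contraction time).** A Markov kernel $P$ *contracts in $W_p$ in time* $\tau\in\mathbb N$ if
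$$W_p\big(P^\tau(x,\cdot),P^\tau(y,\cdot)\big)\le e^{-1}d(x,y)\qquad\text{for all }x,y.$$

A chain with coarse Ricci curvature at least $\kappa>0$ [22] contracts in $W_1$ in time $\lceil1/\kappa\rceil$. The hypothesis $W_1(P^t(x,\cdot),P^t(y,\cdot))\le D\theta^t d(x,y)$ of [18, 26], with $D\ge1$ and $\theta<1$, gives $\tau=\lceil(1+\ln D)/(1-\theta)\rceil$.

**Lemma 3.**

(a) For every probability measure $\nu$ with a finite $p$-th moment and every $\varepsilon\in(0,1]$,
$$W_p(\nu,\mu)\le\frac p\varepsilon\,W_p\big(\varepsilon\nu+(1-\varepsilon)\mu,\ \mu\big).$$

(b) If $1\le j\le k$, then $u_k\le u_j\le p\,(k/j)\,u_k$.

(c) $u_k\le\mathrm{Var}_{k,p}(\mu)^{1/p}\le2u_k$.

## 4 Convergence Bounds with $k$-Variance

We write $\hat\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$ for the empirical measure of a possibly dependent sequence. Complete proofs are in the appendix.

### 4.1 Contracting Chains

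**Theorem 4.** Let $(X_i)$ be a Markov chain whose kernel has invariant law $\mu$ and contracts in $W_p$ in time $\tau$. For every $n\ge1$,
$$\big\|W_p(\hat\mu_n,\mu)\big\|_p\le C_p\,\mathrm{Var}_{\lceil n/\tau\rceil,p}(\mu)^{1/p}+\Big(\frac2n\sum_{i=1}^nW_p^p\big(\mathrm{Law}(X_i),\mu\big)\Big)^{1/p}.$$
The constant $C_p$ depends only on $p$, and $C_1=90$. The bound also holds with $u_{\lceil n/\tau\rceil}$ in place of $\mathrm{Var}_{\lceil n/\tau\rceil,p}(\mu)^{1/p}$.

The last term vanishes for a stationary chain. For $p=1$ and curvature $\kappa$, it is at most $2W_1(\mathrm{Law}(X_1),\mu)/(\kappa n)$. No reversibility, irreducibility or density is assumed.

We outline the argument for a stationary chain. After passing to subsequences, the kernel $Q$ contracts by a small constant factor $\rho$. The average conditional law of the next observation is
$$\bar\alpha=\Big(\frac1k\sum_{i=0}^{k-1}\delta_{X_i}\Big)Q.$$
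Since $\mu Q=\mu$, its error is at most $\rho$ times the empirical error. It therefore suffices to bound the empirical error by a constant times the sum of the independent error and the error of $\bar\alpha$. The second term can then be absorbed on the left. This bound holds without any Markov assumption.

### 4.2 Ghost Samples for Adapted Sequences

**Theorem 5.** Let $X_1,\dots,X_k$ have finite $p$-th moments and be adapted to a filtration $(\mathcal F_i)$. Put $\alpha_i=\mathrm{Law}(X_i\mid\mathcal F_{i-1})$ and $\bar\alpha=\frac1k\sum_i\alpha_i$. For every $\mu$,
$$\big\|W_p(\hat\mu_k,\mu)\big\|_p\le K_p\Big(u_k+\big\|W_p(\bar\alpha,\mu)\big\|_p\Big),$$
where $K_1=15/2$ and $K_p=6p\,3^p$ for $p>1$.

The conditional laws may be singular with respect to $\mu$, so the observations cannot in general be embedded in a sample from $\mu$. The first lemma moves these laws, without looking ahead, so that their sum lies below a fixed multiple of $\mu$.

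**Lemma 6 (Online transport).** Let $\mathcal X$ be finite. Given probability measures $\alpha_1,\dots,\alpha_k$, there are probability measures $\beta_i$ and couplings $\pi_i$ of $(\alpha_i,\beta_i)$, depending measurably on $\alpha_1,\dots,\alpha_i$ only, such that
$$\sum_{i=1}^k\beta_i\le3^pk\mu\qquad\text{and}\qquad\Big(\frac1k\sum_{i=1}^k\int d^p\,d\pi_i\Big)^{1/p}\le3\,W_p(\bar\alpha,\mu).$$

The second lemma supplies the ghost sample.

**Lemma 7 (Ghost sample).** Let $\mathcal X$ be finite. Let $Y_1,\dots,Y_k$ be adapted to $(\mathcal G_i)$, with $\beta_i=\mathrm{Law}(Y_i\mid\mathcal G_{i-1})$. Suppose that $\sum_i\beta_i\le bk\mu$ almost surely, for a constant $b$. On an extension of the probability space there is a Poisson process $\Pi$ of intensity $bk\mu$ such that
$$\mathbb E[\Pi\mid\mathcal G_k]=bk\mu+(1-e^{-1})\sum_{i=1}^k(\delta_{Y_i}-\beta_i).$$

Given its size, $\Pi$ is an independent sample from $\mu$. The fluctuation of the dependent sequence is thus a constant multiple of a conditional expectation of the fluctuation of an independent one, and convexity applies.

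### 4.3 Chains with a Spectral Gap

Contraction refers to a particular metric. A spectral gap does not, so the next result applies to every fixed feature map $\phi$, as in [8].

**Theorem 8.** Let $(Z_i)$ be a stationary Markov chain with kernel $P$ and invariant law $\nu$. Suppose that $\|P^\tau f\|_{L^2(\nu)}\le e^{-1}\|f\|_{L^2(\nu)}$ whenever $\nu(f)=0$. Let $X_i=\phi(Z_i)$, where $\phi$ is a measurable map into $\mathcal X$ and $\mu=\phi_\#\nu$ has a finite first moment. Then
$$\mathbb E\,W_1(\hat\mu_n,\mu)\le C\,\mathrm{Var}_{\lceil n/\tau\rceil}(\mu)$$
for a universal constant $C$.

The proof uses chaining to compare the trajectory with an independent sample carrying exponential weights. The following inequality removes the weights.

**Lemma 9.** If $\mu$ has finite support, then $\sum_{j=1}^k\mathrm{Var}_j(\mu)\le11\,k\,\mathrm{Var}_k(\mu)$ for all $k\ge1$.

## 5 Rates and Generalization

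Every upper bound on $u_k$ now applies to contracting chains. This includes the bounds for low-dimensional and clustered measures in [8, 31]. Inserting the Euclidean estimates of [14], and the planar estimate of [28] (see also [6]), gives the following.

**Corollary 10.** Consider a stationary chain in $\mathbb R^d$ that contracts in $W_p$ in time $\tau$, and let $k=\lceil n/\tau\rceil\ge2$.

(a) If $p=1$ and $\mu$ is supported in $[0,1]^d$, then
$$\mathbb E\,W_1(\hat\mu_n,\mu)\le C(d)\begin{cases}k^{-1/2},&d=1,\\ \sqrt{(\log k)/k},&d=2,\\ k^{-1/d},&d\ge3.\end{cases}$$

(b) If $d>2p$ and $q>dp/(d-p)$, then
$$\mathbb E\,W_p^p(\hat\mu_n,\mu)\le C(d,p,q)\Big(\int|x|^q\,d\mu\Big)^{p/q}k^{-p/d}.$$

The additional logarithms in the $W_1$ bounds of [18, 26] are therefore unnecessary.

**Generalization.** Let a learner choose an $L$-Lipschitz loss $\ell$ after seeing a stationary trajectory. Kantorovich–Rubinstein duality and Theorem 4 give
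$$\mathbb E\,|\mu(\ell)-\hat\mu_n(\ell)|\le90\,L\,\mathrm{Var}_{\lceil n/\tau\rceil}(\mu).$$

**Example: stochastic gradient descent.** With independent $a$-strongly convex, $L$-smooth losses and step size $\eta\le1/L$, each update is $(1-\eta a)$-Lipschitz. Theorem 4 applies with $\tau=\lceil1/(\eta a)\rceil$ whenever the invariant law has a finite $p$-th moment. The constant does not depend on the dimension.

**Example: a chain that never mixes.** Let $X_{i+1}=(X_i+\xi_i)/2$, with $\xi_i$ independent and uniform on $\{0,1\}^d$. Every $P^t(x,\cdot)$ is singular with respect to the uniform invariant law. Theorem 4 nevertheless applies with $\tau=2$.

## 6 Analysis: Tightness and the Role of Transport

### 6.1 Tightness for Every Invariant Law

The *lazy sampler* stays in place with probability $e^{-p/\tau}$ and otherwise draws a fresh point from $\mu$.

**Proposition 11.** The stationary lazy sampler satisfies the hypotheses of Theorems 4 and 8 with time $\tau$. For every $\mu$ and $n$,
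$$\big\|W_p(\hat\mu_n,\mu)\big\|_p\ge\frac1{16p^2}\,\mathrm{Var}_{\lceil n/\tau\rceil,p}(\mu)^{1/p}.$$

In particular, take the supremum over stationary chains that have invariant law $\mu$ and contract in $W_1$ in time $\tau$. Then
$$\tfrac1{16}\,\mathrm{Var}_{\lceil n/\tau\rceil}(\mu)\le\sup\,\mathbb E\,W_1(\hat\mu_n,\mu)\le90\,\mathrm{Var}_{\lceil n/\tau\rceil}(\mu).$$

### 6.2 Other Classes of Test Functions

No constant-factor comparison holds for all function classes. Let $\mu$ be uniform on $[0,1]$, and test against indicators of single points. An independent sample of size $n$ has uniform error exactly $1/n$.

Now run the lazy sampler with $p=\tau=1$, and cut time into blocks of length $\lceil\frac12\ln n\rceil$. Each block is constant with probability at least $n^{-1/2}$, independently of the others. With probability tending to one, some block is constant, and the uniform error is at least $(\ln n)/(2n)$. A logarithmic loss is thus unavoidable even for a class of VC dimension one.

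## 7 Conclusion

The $k$-variance at $k=\lceil n/\tau\rceil$ determines, up to constants, the worst Wasserstein error of a stationary contracting chain with a given invariant law. Questions we have not resolved include (1) the best constant in Theorem 4, (2) a version of Theorem 8 for $p>1$, and (3) kernels that vary with time.

# Appendix

## A Proofs for Contracting Chains

### A.1 Proof of Lemma 3

(a) Put $\nu_i=(1-\varepsilon)^i\mu+(1-(1-\varepsilon)^i)\nu$, so that $\nu_0=\mu$. Then
$$\nu_{i+1}=(1-\varepsilon)^i\nu_1+(1-(1-\varepsilon)^i)\nu.$$
By convexity, $W_p(\nu_i,\nu_{i+1})\le(1-\varepsilon)^{i/p}W_p(\mu,\nu_1)$ and $W_p(\nu_i,\nu)\to0$. Sum over $i\ge0$ and use $(1-\varepsilon)^{1/p}\le1-\varepsilon/p$.

(b) The empirical measure of $k$ points is the average of the empirical measures of its $j$-point subsamples. Convexity gives $u_k\le u_j$. Conditionally on the first $j$ points $S'$, its mean is $\frac jk\mu_{S'}+(1-\frac jk)\mu$. Convexity and part (a), with $\varepsilon=j/k$, give the other inequality.

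(c) For the first inequality, average over $\tilde S$ and use convexity. The second is the triangle inequality. ∎

### A.2 Proof of Lemma 6

Give each point $y$ capacity $3^pk\mu(y)$. At step $i$, go through the points $x$ in a fixed order. Send the mass $\alpha_i(x)$ to the nearest point with spare capacity, moving on to the next nearest whenever one fills. Break ties in the fixed order. This defines $\pi_i$ and its second marginal $\beta_i$, and $\sum_i\beta_i\le3^pk\mu$.

Let $O$ be the set of points with spare capacity at the end. It is nonempty because the total capacity exceeds $k$. Put $h=d(\cdot,O)$ and $\bar\beta=\frac1k\sum_i\beta_i$. Every point of $O$ was available throughout, so whenever $\pi_i(x,y)>0$,
$$d(x,y)\le h(x),\qquad\text{and hence}\qquad h(y)\le2h(x).\tag{1}$$
Every $y$ with $h(y)>0$ is full. Therefore
$$3^p\mu(h^p)=\bar\beta(h^p)\le2^p\bar\alpha(h^p).$$
Since $h$ is 1-Lipschitz, Minkowski's inequality under an optimal coupling of $\bar\alpha$ and $\mu$ gives
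$$\|h\|_{L^p(\bar\alpha)}\le W_p(\bar\alpha,\mu)+\|h\|_{L^p(\mu)}\le W_p(\bar\alpha,\mu)+\tfrac23\|h\|_{L^p(\bar\alpha)}.$$
Thus $\|h\|_{L^p(\bar\alpha)}\le3W_p(\bar\alpha,\mu)$. The first inequality in (1) now gives the cost bound. ∎

### A.3 Proof of Lemma 7

All auxiliary draws use fresh random seeds, independent of $\mathcal G_k$ and of each other.

For $i\le k$, let $L_i$ be Poisson with mean one. Let $\Pi_i$ consist of $L_i$ points. The first, if present, is $Y_i$, and the others are independent draws from $\beta_i$. Put $\beta_{k+1}=bk\mu-\sum_{i\le k}\beta_i\ge0$, and let $\Pi_{k+1}$ be a Poisson process with this conditional intensity. Set $\Pi=\sum_{i\le k+1}\Pi_i$.

Let $\mathcal H_i$ be generated by $\mathcal G_i$ and the seeds of steps $1,\dots,i$. Given $\mathcal H_{i-1}$, the point $Y_i$ still has law $\beta_i$. Hence, for each $i\le k+1$, the process $\Pi_i$ is conditionally Poisson with intensity $\beta_i$. For $f\ge0$, successive conditioning yields
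$$\mathbb E\prod_{i=1}^{k+1}\exp\big(-\Pi_i(f)+\beta_i(1-e^{-f})\big)=1.$$
The sum $\sum_{i\le k+1}\beta_i=bk\mu$ is deterministic, so
$$\mathbb E\,e^{-\Pi(f)}=\exp\big(-bk\,\mu(1-e^{-f})\big).$$
This is the Laplace functional of a Poisson process of intensity $bk\mu$.

Finally, $\mathbb P(L_i\ge1)=1-e^{-1}$ and $\mathbb E(L_i-1)_+=e^{-1}$. So for $i\le k$,
$$\mathbb E[\Pi_i\mid\mathcal G_k]=(1-e^{-1})\delta_{Y_i}+e^{-1}\beta_i,$$
while $\mathbb E[\Pi_{k+1}\mid\mathcal G_k]=\beta_{k+1}$. Summing gives the identity. ∎

### A.4 Proof of Theorem 5

**Reduction to a finite space.** Fix $\eta>0$. Let $T$ send each point to the nearest of the first $N$ points of a dense sequence. By dominated convergence, for $N$ large,
$$\int d(x,Tx)^p\,d\mu\le\eta^p\qquad\text{and}\qquad\frac1k\sum_i\mathbb E\,d(X_i,TX_i)^p\le\eta^p.$$
Replace $X_i,\alpha_i,\mu$ by $TX_i,T_\#\alpha_i,T_\#\mu$, keeping the filtration. Each of the three quantities in the theorem changes by at most $2\eta$. We may therefore assume that $\mathcal X$ is finite.

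**Moving the observations.** Put $\Delta=\|W_p(\bar\alpha,\mu)\|_p$ and apply Lemma 6. The coupling $\pi_i$ is $\mathcal F_{i-1}$-measurable. Using a fresh seed, draw $Y_i$ from $\pi_i(X_i,\cdot)/\alpha_i(X_i)$. Let $\mathcal G_i$ be generated by $\mathcal F_i$ and the first $i$ seeds. Given $\mathcal G_{i-1}$, the pair $(X_i,Y_i)$ has law $\pi_i$. With $\hat\nu=\frac1k\sum_i\delta_{Y_i}$ and $\bar\beta=\frac1k\sum_i\beta_i$, Lemma 6 gives
$$\|W_p(\hat\mu_k,\hat\nu)\|_p\le3\Delta,\qquad\|W_p(\bar\beta,\bar\alpha)\|_p\le3\Delta.\tag{2}$$

**Comparing with the ghost sample.** Let $c=1-e^{-1}$ and $B=3^p+1$. Take $\Pi$ from Lemma 7 with $b=3^p$, and let $\Gamma$ be $\Pi$ together with $k$ further independent points from $\mu$. Given its size $|\Gamma|\ge k$, the process $\Gamma$ is an independent sample from $\mu$. Lemma 3(b) gives
$$\mathbb E\,W_p^p(\Gamma,|\Gamma|\mu)=\mathbb E\big[|\Gamma|\,u_{|\Gamma|}^p\big]\le Bk\,u_k^p.$$
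Moreover,
$$\mathbb E[\Gamma\mid\mathcal G_k]=k(B\mu+c\hat\nu-c\bar\beta),\qquad\mathbb E\big[|\Gamma|\mu\mid\mathcal G_k\big]=kB\mu.$$
By convexity,
$$\mathbb E\,W_p^p(B\mu+c\hat\nu-c\bar\beta,\ B\mu)\le Bu_k^p.$$
Add $c\bar\beta$ to both arguments and divide by their mass $B+c$. With $\varepsilon=c/(B+c)$ and the notation $\gamma^\varepsilon=\varepsilon\gamma+(1-\varepsilon)\mu$, we obtain
$$\|W_p(\hat\nu^\varepsilon,\bar\beta^\varepsilon)\|_p\le u_k.\tag{3}$$

**Combining the estimates.** Convexity gives $W_p(\gamma_1^\varepsilon,\gamma_2^\varepsilon)\le\varepsilon^{1/p}W_p(\gamma_1,\gamma_2)$. Apply the triangle inequality along $\hat\mu_k^\varepsilon,\hat\nu^\varepsilon,\bar\beta^\varepsilon,\bar\alpha^\varepsilon,\mu$. By (2), (3) and Lemma 3(a),
$$\|W_p(\hat\mu_k,\mu)\|_p\le\frac p\varepsilon\big(u_k+7\varepsilon^{1/p}\Delta\big).$$
Here $1/\varepsilon=1+(3^p+1)/c$ lies between $3^p$ and $\frac52\,3^p$. Both coefficients are therefore at most $6p\,3^p$. For $p=1$ they are $1/\varepsilon\le15/2$ and $7$. ∎

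### A.5 Proof of Theorem 4

Set $m=\lceil\ln(2K_p)\rceil$, $t=m\tau$, $Q=P^t$ and $\rho=e^{-m}\le1/(2K_p)$. Optimal couplings can be chosen measurably [9, Corollary 5.22]. Integrating the couplings in Definition 2 and iterating gives, for probability measures $\gamma_1,\gamma_2$,
$$W_p(\gamma_1Q,\gamma_2Q)\le\rho\,W_p(\gamma_1,\gamma_2).\tag{4}$$

**A stationary chain with kernel $Q$.** Let $Z_0,Z_1,\dots$ be such a chain, and put
$$a_j=\Big\|W_p\Big(\frac1j\sum_{i=1}^j\delta_{Z_i},\mu\Big)\Big\|_p.$$
This is finite because $\mu$ has a finite $p$-th moment. The average conditional law of $Z_1,\dots,Z_j$ is $\bar\alpha=(\frac1j\sum_{i=0}^{j-1}\delta_{Z_i})Q$. By (4), invariance and stationarity, $\|W_p(\bar\alpha,\mu)\|_p\le\rho a_j$. Theorem 5 gives $a_j\le K_pu_j+a_j/2$, so
$$a_j\le2K_pu_j.\tag{5}$$

**The given chain.** Split $\{1,\dots,n\}$ into residue classes modulo $t$, indexed by their first elements $r\le\min(n,t)$. Let $j_r$ be the size of class $r$, and let $k=\lceil n/\tau\rceil$. Since $\lceil n/t\rceil/2\le j_r\le\lceil n/t\rceil$ and $k\le m\lceil n/t\rceil$, we have $j_r\le k\le2mj_r$. Lemma 3(b) yields
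$$u_{j_r}\le2pm\,u_k.\tag{6}$$

The sequence $(X_{r+it})_{i\ge0}$ is a chain with kernel $Q$. Couple it with a stationary chain $(Z_i^r)_{i\ge0}$, using an optimal coupling at the start and at each transition. Then
$$\mathbb E\,d(X_{r+it},Z_i^r)^p\le\rho^{ip}\,W_p^p(\mathrm{Law}(X_r),\mu).$$
All these couplings can be realized together, by drawing each $Z^r$ from its conditional law given the corresponding subsequence.

Let $\hat\mu_n'=\frac1n\sum_r\sum_{i<j_r}\delta_{Z_i^r}$. Summing the geometric series gives
$$\mathbb E\,W_p^p(\hat\mu_n,\hat\mu_n')\le\frac2n\sum_rW_p^p(\mathrm{Law}(X_r),\mu).$$
By convexity, (5) and (6),
$$\mathbb E\,W_p^p(\hat\mu_n',\mu)\le\sum_r\frac{j_r}n\,a_{j_r}^p\le(4pmK_pu_k)^p.$$
The triangle inequality and Lemma 3(c) prove the theorem with $C_p=4pmK_p$. For $p=1$ we have $m=\lceil\ln15\rceil=3$, so $C_1=90$. ∎

### A.6 Proof of Proposition 11

We have $P^\tau(x,\cdot)=e^{-p}\delta_x+(1-e^{-p})\mu$, which verifies both hypotheses.

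Let $k=\lceil n/\tau\rceil$, and let $N$ be the number of fresh draws up to time $n$, counting the first. Given the refresh times, $\hat\mu_n$ is a weighted empirical measure of $N$ independent points. Averaging over permutations of these points makes the weights equal. By convexity, the conditional expectation of $W_p^p(\hat\mu_n,\mu)$ is at least $u_N^p$.

Since $\mathbb EN\le1+pn/\tau\le2pk$, the event $N\le4pk$ has probability at least $1/2$. On this event, Lemma 3(b) gives $u_N\ge u_k/(4p^2)$. Thus $\|W_p(\hat\mu_n,\mu)\|_p\ge u_k/(8p^2)$, and Lemma 3(c) finishes the proof. ∎

## B Proofs under a Spectral Gap

Here $p=1$. For a signed measure $z$ of total mass zero, write $\|z\|=\sup_{\mathrm{Lip}(f)\le1}z(f)$. By duality, $W_1(\alpha,\beta)=\|\alpha-\beta\|$.

Put $V_j=\mathrm{Var}_j(\mu)$ and $M_j=jV_j$, with $M_0=0$. For independent points $\xi_i,\xi_i'\sim\mu$,
$$M_j=\mathbb E\Big\|\sum_{i\le j}(\delta_{\xi_i}-\delta_{\xi_i'})\Big\|.$$
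Thus $M_j$ is subadditive, and it is nondecreasing by Jensen's inequality. Averaging over subsamples shows that $V_j$ is nonincreasing.

### B.1 Proof of Lemma 9

Work on the finite support of $\mu$. Let $z=\sum_{i\le j}(\delta_{\xi_i}-\delta_{\xi_i'})$ and
$$D(x,y)=\|z+\delta_x-\delta_y\|-\|z\|.$$

**A formula for $D$.** The convex function $F(s)=\|z+s(\delta_x-\delta_y)\|$ is affine on $[0,1]$. To see this, take an optimal flow for the parameter $s$, and add a cost-free arc from $y$ to $x$ carrying $s$. The resulting flow has the integer supplies $z$. By total unimodularity [10], it is a convex combination of integer flows in which the added arc carries $0$ or $1$. Hence $F(s)\ge(1-s)F(0)+sF(1)$.

It follows that $D(x,y)$ is the right derivative of $F$ at zero:
$$D(x,y)=\max\{f(x)-f(y):\mathrm{Lip}(f)\le1,\ z(f)=\|z\|\}.$$
So $D$ satisfies the triangle inequality, and $D(x,y)+D(y,x)\ge0$. If an optimal matching pairs $\xi_i$ with $\xi_l'$, complementary slackness gives $D(\xi_l',\xi_i)=-d(\xi_i,\xi_l')$.

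**A data-dependent test function.** Define
$$a(x)=\int D(x,w)\,d\mu(w),\qquad b(x)=\int D(w,x)\,d\mu(w),\qquad h=\frac{a+b}2.$$
The function $h$ is nonnegative and 1-Lipschitz, and $\mathbb E\mu(h)=M_{j+1}-M_j$.

For a matched pair, the triangle inequality for $D$ shows that both $a(\xi_i)-a(\xi_l')$ and $b(\xi_l')-b(\xi_i)$ are at least $d(\xi_i,\xi_l')$. Summing over the matching,
$$\sum_i\big(a(\xi_i)-a(\xi_i')\big)\ge\|z\|,\qquad\sum_i\big(b(\xi_i')-b(\xi_i)\big)\ge\|z\|.$$
Replacing one sample point by a fresh draw preserves the law of $z$, so $\mathbb Ea(\xi_i')=\mathbb Eb(\xi_i)=0$. The average of $h$ over the $2j$ sample points therefore has expectation at least $V_j/2$.

**Doubling.** Build $h'$ in the same way from an independent copy of the sample, and put $H=\max(h,h')$. This function is 1-Lipschitz and at most $h+h'$. Its average over all $4j$ points has expectation at least $V_j/2$. Duality and Lemma 3(c) give
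$$V_j/2\le2(M_{j+1}-M_j)+V_{4j}.$$
Let $S_k=\sum_{j\le k}V_j$. We have $M_{k+1}-M_1\le M_k$, and
$$4\sum_{j\le k}V_{4j}\le S_{4k}\le S_k+3M_k.$$
Summing over $j\le k$ yields $S_k\le4M_k+\frac12(S_k+3M_k)$, that is, $S_k\le11M_k$. ∎

### B.2 Proof of Theorem 8

The letters $C,c$ denote positive universal constants. Let $g_a$ be independent standard Gaussians, and let $\zeta_a$ be independent with density $\frac12e^{-|x|}$. We use three results on Talagrand's functionals $\gamma_1,\gamma_2$ [29, 30].

- If a process satisfies
$$\mathbb P(|U_f-U_{f'}|\ge s)\le2\exp\Big(-c\min\Big\{\frac{s^2}{d_2(f,f')^2},\frac s{d_1(f,f')}\Big\}\Big)$$
on an index set $\mathcal L$, then $\mathbb E\sup_{f,f'}|U_f-U_{f'}|\le C(\gamma_2(\mathcal L,d_2)+\gamma_1(\mathcal L,d_1))$.
- For bounded $A\subset\mathbb R^N$, we have $\gamma_2(A,\ell_2)\le C\,\mathbb E\sup_{t\in A}\sum_at_ag_a$.
- For bounded $A\subset\mathbb R^N$, we have $\gamma_1(A,\ell_\infty)\le C\,\mathbb E\sup_{t\in A}\sum_at_a\zeta_a$.

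Put $k=\lceil n/\tau\rceil$. Each nonempty residue class modulo $\tau$ has size $j\in[k/2,k]$, and then $V_j\le2V_k$. By convexity we may assume $\tau=1$ and $n=k$. The claim is trivial if $k=1$ or $\mu$ is a point mass, so assume $k\ge2$ and $V_k>0$.

**Step 1: a Bernstein inequality.** This is standard [19, 23], and we give the short argument. Suppose that $\nu(f)=0$ and $\|f\|_\infty\le1/4$. Put $\sigma=\|f\|_{L^2(\nu)}$. Then $|e^f-1|\le2|f|$ and $\nu(e^f)\le1+\sigma^2$.

Write a unit vector of $L^2(\nu)$ as $h=a+h_0$, where $a$ is constant and $h_0$ has mean zero and norm $b$. The mean of $e^fh$ has absolute value at most $|a|+\sigma^2+2\sigma b$. Its centered part has norm at most $2\sigma+e^{1/4}b$. Since $a^2+b^2=1$,
$$\|P(e^fh)\|_{L^2(\nu)}^2\le a^2+e^{-3/2}b^2+C\sigma b+C\sigma^2\le1+C'\sigma^2.$$
Iterating the operator $h\mapsto P(e^fh)$ gives $\mathbb E\exp(\sum_{i\le k}f(Z_i))\le e^{Ck\sigma^2}$. By scaling and Chernoff's bound, every bounded centered $f$ satisfies
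$$\mathbb P\Big(\Big|\sum_{i\le k}f(Z_i)\Big|\ge s\Big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{k\|f\|_{L^2(\nu)}^2},\frac s{\|f\|_\infty}\Big\}\Big).\tag{7}$$

**Step 2: cells of mass at least $1/k$.** We use the usual greedy clustering from facility location. Let $r(x)$ be the smallest radius of a closed ball around $x$ with mass at least $1/k$. The open ball of that radius has mass at most $1/k$, so $k$ independent points all miss it with probability at least $1/4$. A matching costs at least the sum of the nearest-neighbor distances. Hence $\int r\,d\mu\le4V_k$.

Put $\eta=V_k/2$. Call $x$ *covered* if some chosen center is within distance $2r(x)+2\eta$ of it. While uncovered points remain, choose as the next center an uncovered point whose radius is within $\eta$ of the infimum over uncovered points.

If $x_a$ is chosen before $x_b$, then $r(x_a)\le r(x_b)+\eta$, so
$$d(x_a,x_b)>2r(x_b)+2\eta\ge2\max\{r(x_a),r(x_b)\}.$$
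The closed balls $B(x_a,r(x_a))$ are disjoint, and the process stops after at most $k$ choices.

Let $T$ map each point to its nearest center. The cell of $x_a$ contains $B(x_a,r(x_a))$. Thus $\tilde\mu=T_\#\mu$ satisfies $\lambda_a:=k\tilde\mu(x_a)\ge1$. Every point is covered, so $\int d(x,Tx)\,d\mu\le9V_k$. Using tildes for quantities attached to $\tilde\mu$, we get
$$\mathbb EW_1(\hat\mu_k,\mu)\le18V_k+\mathbb EW_1(T_\#\hat\mu_k,\tilde\mu),\qquad\tilde V_k\le19V_k.\tag{8}$$

**Step 3: chaining.** Let $\mathcal L$ be the set of 1-Lipschitz functions on the centers with $\tilde\mu(f)=0$. Put $v_a=\delta_{x_a}-\tilde\mu$, so that $\sup_{f\in\mathcal L}\sum_at_af(x_a)=\|\sum_at_av_a\|$. Apply (7) to the increments of $U_f=\sum_if(TX_i)$. The three chaining results give
$$k\,\mathbb EW_1(T_\#\hat\mu_k,\tilde\mu)\le C\,\mathbb E\Big\|\sum_a\sqrt{\lambda_a}\,g_av_a\Big\|+C\,\mathbb E\Big\|\sum_a\zeta_av_a\Big\|.\tag{9}$$

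**Step 4: a weighted independent sample.** Let $J$ be Poisson with mean $k$, let $\xi_i\sim\tilde\mu$ be independent, and put
$$R=\mathbb E\Big\|\sum_{i\le J}\zeta_i(\delta_{\xi_i}-\tilde\mu)\Big\|.$$
The number $N_a$ of points at $x_a$ is Poisson with mean $\lambda_a$. We use the contraction principle: for independent symmetric $\omega_a$, the quantity $\mathbb E\|\sum_as_a\omega_av_a\|$ is nondecreasing in each $s_a\ge0$.

First keep one summand at each occupied center and average out the others. Then average over the counts. Since $\mathbb P(N_a\ge1)\ge1-e^{-1}$, Jensen's inequality gives
$$R\ge(1-e^{-1})\,\mathbb E\Big\|\sum_a\zeta_av_a\Big\|.$$

Next, $\zeta_i$ has the law of $\sqrt{2E_i}\,g_i$, where $E_i$ is an independent standard exponential, and $\mathbb E\sqrt{2E_i}\ge1$. Hölder's inequality gives
$$\mathbb E\sqrt{N_a}\ge(\mathbb EN_a)^{3/2}(\mathbb EN_a^2)^{-1/2}\ge\sqrt{\lambda_a/2}.$$
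Averaging over the $E_i$ and then over the counts,
$$R\ge\mathbb E\Big\|\sum_a\sqrt{N_a}\,g_av_a\Big\|\ge\frac1{\sqrt2}\,\mathbb E\Big\|\sum_a\sqrt{\lambda_a}\,g_av_a\Big\|.$$
The right side of (9) is therefore at most $CR$.

**Step 5: removing the weights.** Write $\zeta_i=\epsilon_i\int_0^\infty\mathbf 1\{|\zeta_i|>s\}\,ds$, where the signs $\epsilon_i$ are uniform and independent of the absolute values. Introducing a ghost sample gives
$$\mathbb E\Big\|\sum_{i\le j}\epsilon_i(\delta_{\xi_i}-\tilde\mu)\Big\|\le\mathbb E\Big\|\sum_{i\le j}\epsilon_i(\delta_{\xi_i}-\delta_{\xi_i'})\Big\|=\tilde M_j.$$
The number of $i\le J$ with $|\zeta_i|>s$ is Poisson with mean $ke^{-s}$. Substituting $w=ke^{-s}$,
$$R\le\sum_{j\ge1}\tilde M_j\int_0^ke^{-w}\frac{w^j}{j!}\,\frac{dw}w=\sum_{j\ge1}\tilde V_j\,\mathbb P(J\ge j)=\mathbb E\sum_{j\le J}\tilde V_j.$$
By Lemma 9 and the bound $\tilde M_j\le(1+j/k)\tilde M_k$, this is at most $11\,\mathbb E\tilde M_J\le22\,k\tilde V_k$. Combining with (8) and (9) gives $\mathbb EW_1(\hat\mu_k,\mu)\le CV_k$. ∎
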